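# A Short Proof of the Sample Complexity of Generalized Exponential Spectral Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse phase retrieval asks for a $k$-sparse vector in $\mathbb C^n$ given the magnitudes of $m$ linear measurements. Xu, Zhang and Wang showed that generalized Exponential Spectral Pursuit (gESP) with parameter $p$ finds an accurate initial estimate from $\Omega(\max\{p^2s^2(p),ks(p)\}\log n)$ complex Gaussian measurements. Here $1/s(p)$ is the fraction of the signal energy in the $p$ largest entries. We give a short, self-contained proof of this theorem from one concentration estimate and four elementary inequalities. The proof uses no sample splitting, no coordinatewise support recovery and no eigenvector perturbation theorem. In particular, it covers the algorithm as it is implemented, with the same data in every step.

**Index Terms.** Sparse phase retrieval, sample complexity, spectral initialization, sample splitting.

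## I. Introduction

Detectors in optics and crystallography record the magnitude of a wave and lose its phase. Sparse phase retrieval models this situation as the recovery of a nonzero vector $\mathbf x\in\mathbb C^n$, with at most $k$ nonzero entries, from
$$
y_i=|\mathbf a_i^*\mathbf x|,\qquad i=1,\dots,m. \tag{1}
$$
Throughout, the $\mathbf a_i$ are independent standard complex Gaussian vectors.

The information-theoretic benchmark for stable recovery is $k\log n$ measurements [2]. Convex relaxation [3] and classical two-stage methods [4], [5] have guarantees of order $k^2\log n$. For two-stage methods the bottleneck is initialization, which must produce a point within $\delta\|\mathbf x\|$ of the signal, up to phase.

Initialization becomes easier when the energy of $\mathbf x$ is concentrated. Let $1/s(p)$ denote the fraction of the energy in the $p$ largest entries. Wu and Rebeschini [6] obtained a bound with leading term $ks(1)\log n$, assuming that no nonzero entry is too small. Cai *et al.* [7] removed that assumption, and Xu *et al.* [8] removed an additional $\log^3 n$ term. Xu, Zhang and Wang [1] then introduced gESP and proved that, for an input $p\le k$,
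$$
m=\Omega\big(\max\{p^2s^2(p),\,ks(p)\}\log n\big) \tag{2}
$$
measurements suffice. Their proof uses six concentration lemmas, a partition of the data into four independent blocks, and the Davis–Kahan theorem.

In this paper, we prove (2) from a single event that bounds the small principal submatrices of the noise. The main change is in the support selection step. The proof in [1] shows that each large coordinate is selected, and this is where it needs independence. We instead compare the missed coordinates with the wrongly selected ones in Euclidean norm, for which the submatrix bound is enough.

The tools have precedents. The closest work is the analysis of Spectral Energy Pursuit by Xu, Wang and Eldar [9]. It also argues deterministically on one such event, for a different algorithm in sparse principal component analysis. Restricted operator norms were used earlier for the truncated power method [10], which [7] brought to phase retrieval. Comparing missed and wrongly selected indices is a standard device in compressed sensing [11], [12]. Our contribution is the resulting short proof for gESP, together with the removal of sample splitting.

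Section II recalls the algorithm, and Section III states the results. Section IV compares the argument with earlier ones. Section V and the two appendices contain the proof, and Section VI concludes.

## II. Algorithms

We assume $n\ge2$ and $1\le k\le n$, and write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For $S\subseteq[n]$, let $\mathbb C^S$ be the space of vectors that vanish outside $S$. The vector $\mathbf v_S$ is $\mathbf v$ with the entries outside $S$ set to zero, and the matrix $\mathbf M_S$ is $\mathbf M$ with the rows and columns outside $S$ set to zero. For Hermitian $\mathbf M$, a *leading eigenvector* of $\mathbf M_S$ is a unit vector maximizing $\mathbf v^*\mathbf M\mathbf v$ over unit $\mathbf v\in\mathbb C^S$. Ties may be broken arbitrarily.

### A. Prior work

Spectral initializers form a weighted average of the matrices $\mathbf a_i\mathbf a_i^*$, estimate the support, and compute an eigenvector on it. The support is read from the diagonal in [4], [5], and from one well-chosen column in [6]–[8]. Both [8] and [1] use the exponential weights of Gao and Xu [13]:
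$$
\mathbf Z=\frac1m\sum_{i=1}^m\Big(\frac12-e^{-y_i^2/\lambda^2}\Big)\mathbf a_i\mathbf a_i^*,
\qquad
\lambda=\Big(\frac1m\sum_{i=1}^m y_i^2\Big)^{1/2}. \tag{3}
$$

### B. Generalized Exponential Spectral Pursuit

The algorithm of [1] replaces the single column by a linear combination of $p$ columns.

> **Algorithm 1** (gESP [1]).
>
> **Input:** the data $(\mathbf a_i,y_i)_{i=1}^m$, the sparsity $k$, and $p\in[k]$.
>
> **Step 1:** Let $S^0$ index the $p$ largest diagonal entries of $\mathbf Z$.
>
> **Step 2:** Let $\mathbf e^0$ be a leading eigenvector of $\mathbf Z_{S^0}$.
>
> **Step 3:** Let $S^1$ index the $k$ entries of $\mathbf f=\mathbf Z\mathbf e^0$ of largest modulus.
>
> **Step 4:** Let $\mathbf u$ be a leading eigenvector of $\mathbf Z_{S^1}$.
>
> **Output:** $\mathbf z=\lambda\mathbf u$.

## III. Theoretical Analysis

### A. Preliminary

**Definition 1.** The distance up to a global phase is $\operatorname{dist}(\mathbf z,\mathbf x)=\min_{|\omega|=1}\|\mathbf z-\omega\mathbf x\|$.

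**Definition 2** ([1])**.** The structure function of $\mathbf x$ is
$$
s(p)=\frac{\|\mathbf x\|^2}{\max_{|T|=p}\|\mathbf x_T\|^2}\ \ge 1 .
$$

### B. Theoretical results for sample complexity of gESP

The following is [1, Theorem 1], with the dependence on accuracy and failure probability made explicit.

**Theorem 1.** *There is a universal constant $C$ with the following property. Fix a nonzero $k$-sparse $\mathbf x\in\mathbb C^n$, $0<\delta<1$ and $c\ge1$. With probability at least $1-n^{-c}$, Algorithm 1 returns $\mathbf z$ with $\operatorname{dist}(\mathbf z,\mathbf x)\le\delta\|\mathbf x\|$ for every input $p\in[k]$ such that*
$$
m\ge Cc\,\max\{p^2s^2(p),\ \delta^{-2}ks(p)\}\log n. \tag{4}
$$
*In particular, if the input $p_{\rm opt}$ minimizes $\max\{p^2s^2(p),ks(p)\}$, it suffices that*
$$
m\ge Cc\,\delta^{-2}\min_{p\in[k]}\max\{p^2s^2(p),\ ks(p)\}\log n. \tag{5}
$$

The same proof also handles inputs chosen without knowledge of $s(\cdot)$.

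**Corollary 1.** *Theorem 1 remains true with (4) replaced by*
$$
m\ge Cc\,\min_{q\in[p]}\max\{q^2s^2(q),\ ps^2(q),\ \delta^{-2}ks(q)\}\log n. \tag{6}
$$

**Remark 1.** For constant $\delta$, these statements contain Corollaries 1–3 of [1].

- Trying every $p\in[k]$ includes trying $p_{\rm opt}$, so under (5) at least one output is accurate.
- For the input $p=k$, the choice $q=\lceil\sqrt k\rceil$ in (6) gives the order $ks^2(\lceil\sqrt k\rceil)\log n$.
- For the input $p=\lceil\sqrt k\rceil$, (6) gives the order $\min_{q\le\lceil\sqrt k\rceil}\max\{q^2s^2(q),\sqrt k\,s^2(q),ks(q)\}\log n$.

## IV. Discussion

### A. Why Sample Splitting Is Unnecessary

Take $\|\mathbf x\|=1$ and write $4\mathbf Z=\mathbf x\mathbf x^*+\mathbf E$. Our only estimate on $\mathbf E$ is $\|\mathbf E_S\|\le\varepsilon\sqrt{|S|}$ for $|S|\le 2k$, where $\varepsilon$ is of order $\sqrt{\log n/m}$.

The noise in Step 3 is $\mathbf E\mathbf e^0$. In [1], each of its coordinates is bounded by $O(\varepsilon)$, using samples independent of $\mathbf e^0$. The submatrix estimate gives only $\varepsilon\sqrt{p+1}$ for one coordinate, which would cost a factor $p$ in the term $ks(p)$.

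However, the same estimate bounds the Euclidean norm of any $k$ coordinates together by $\varepsilon\sqrt{p+k}\le\varepsilon\sqrt{2k}$. This is the order that the coordinatewise bound would give. Since the theorem concerns Euclidean error, this joint bound suffices.

### B. Comparison with Earlier Proofs

| Part | Proof in [1] | Present proof |
|---|---|---|
| Data | Four independent blocks | One sample |
| Concentration | Separate estimates for $\lambda$, a proxy matrix, its difference from $\mathbf Z$, diagonal sums and the entries of $\mathbf f$ | One scalar identity and one union bound |
| Steps 1 and 2 | Comparison of diagonal sums and Rayleigh quotients | The same comparisons, on a single event |
| Step 3 | An auxiliary threshold and recovery of all entries above it | One chain of norm inequalities |
| Step 4 | Eigengap and the Davis–Kahan theorem | A rearrangement of the eigenvalue equation |

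Apart from the form of the logarithm, the submatrix estimate also appears in [1], and we prove it afresh. Our Step 3 is related to the reselection and truncated power estimates in [9]. That paper uses the Davis–Kahan theorem [15] for its eigenvector steps, whereas we need only the familiar residual computation for a rank-one matrix.

## V. Proof

Multiplying $\mathbf x$ by a positive number leaves $\mathbf Z$ and $s(\cdot)$ unchanged and multiplies $\mathbf z$ by that number. We therefore assume $\|\mathbf x\|=1$ and define
$$
\mathbf E=4\mathbf Z-\mathbf x\mathbf x^*,\qquad \varepsilon=240\sqrt{\frac{c\log n}{m}} .
$$
The following lemma is the only probabilistic ingredient.

**Lemma 1.** *If $\varepsilon\sqrt k\le1$, then with probability at least $1-n^{-c}$,*
$$
|\lambda-1|\le\varepsilon
\quad\text{and}\quad
\|\mathbf E_S\|\le\varepsilon\sqrt{|S|}\ \text{ for all } S\subseteq[n] \text{ with } |S|\le2k. \tag{7}
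$$

Whenever (7) holds, each step of Algorithm 1 satisfies one inequality, for every input $p\in[k]$.

- **Step 1** captures energy.

  **Proposition 1.** *For every $q\in[p]$, $\ \|\mathbf x_{S^0}\|^2\ge 1/s(q)-2q\varepsilon$.*

- **Step 2** turns this energy into correlation.

  **Proposition 2.** $\ |\mathbf x^*\mathbf e^0|^2\ge\|\mathbf x_{S^0}\|^2-2\varepsilon\sqrt p$.

- **Step 3** uses the correlation to capture most of the signal.

  **Proposition 3.** $\ |\mathbf x^*\mathbf e^0|\,\|\mathbf x-\mathbf x_{S^1}\|\le2\varepsilon\sqrt{2k}$.

- **Step 4** estimates the captured part.

  **Proposition 4.** $\ \operatorname{dist}(\mathbf z,\mathbf x)\le3\|\mathbf x-\mathbf x_{S^1}\|+4\varepsilon\sqrt k$.

Lemma 1 is proved in Appendix A and the propositions in Appendix B.

*Proof of Theorem 1.* Take $C=(16\cdot240)^2$. For any $p$ satisfying (4),
$$
p\varepsilon\le\frac1{16s(p)},\qquad \varepsilon\sqrt{ks(p)}\le\frac\delta{16}.
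$$
In particular $\varepsilon\sqrt k\le1$, so Lemma 1 applies. We work on the event (7), which does not depend on $p$. Propositions 1 and 2 give
$$
|\mathbf x^*\mathbf e^0|^2\ge\frac1{s(p)}-4p\varepsilon\ge\frac1{2s(p)} .
$$
Proposition 3 then gives $\|\mathbf x-\mathbf x_{S^1}\|\le4\varepsilon\sqrt{ks(p)}$. By Proposition 4,
$$
\operatorname{dist}(\mathbf z,\mathbf x)\le16\,\varepsilon\sqrt{ks(p)}\le\delta .
$$
Finally, (5) implies (4) for $p=p_{\rm opt}$. ∎

*Proof of Corollary 1.* Let $q$ attain the minimum in (6). Both $q\varepsilon$ and $\varepsilon\sqrt p$ are then at most $1/(16s(q))$, and $\varepsilon\sqrt{ks(q)}\le\delta/16$. On the event (7), Propositions 1 and 2 give $|\mathbf x^*\mathbf e^0|^2\ge1/(2s(q))$. As above, Propositions 3 and 4 give $\operatorname{dist}(\mathbf z,\mathbf x)\le16\varepsilon\sqrt{ks(q)}\le\delta$. ∎

**Remark 2.** The proof also covers the split-sample variant analyzed in [1], because each proposition uses (7) only for the data of its own step. Apply Lemma 1 to four blocks of $\lfloor m/4\rfloor$ samples, with $c+2$ in place of $c$. The total failure probability is at most $4n^{-c-2}\le n^{-c}$, and only the constant $C$ changes.

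## VI. Conclusion

We have derived the sample complexity of gESP from one bound on the principal submatrices of the noise. The term $p^2s^2(p)$ ensures that the first eigenvector is correlated with the signal. The term $ks(p)$ ensures that this correlation dominates the noise on any $k$ coordinates. Since the steps are analyzed deterministically, the guarantee holds when all of them use the same measurements.

## Appendix A: Proof of Lemma 1

The tail bound and the covering argument below are standard [14], and we include their proofs. The expectation and the replacement of $\lambda$ by $\|\mathbf x\|$ go back to [13] and are also used in [1]. We make that replacement in a fixed direction, so that only scalars need to be estimated.

**A tail bound.** Let $V_1,\dots,V_m$ be i.i.d. and nonnegative, each bounded above by a standard exponential variable. Then $\mathbb EV_1^j\le j!$, so for $|\theta|\le1/2$,
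$$
\mathbb Ee^{\theta V_1}\le1+\theta\,\mathbb EV_1+\sum_{j\ge2}|\theta|^j\le\exp\big(\theta\,\mathbb EV_1+2\theta^2\big).
$$
Write a bar for the average over $i\in[m]$. For $0<t\le1/2$, Markov's inequality with $\theta=\pm t/4$ gives
$$
\mathbb P\big(|\bar V-\mathbb EV_1|>t\big)\le2e^{-mt^2/8}. \tag{A.1}
$$

**One direction.** Fix a unit vector $\mathbf v$ and $0<t\le1/2$, and put
$$
\rho=\mathbf x^*\mathbf v,\qquad X_i=|\mathbf a_i^*\mathbf v|^2,\qquad W_i=e^{-y_i^2}X_i .
$$
Both $y_i^2$ and $X_i$ are standard exponential, and $0\le W_i\le X_i$. The vector $\mathbf v-\rho\mathbf x$ is orthogonal to $\mathbf x$. Hence $\mathbf a_i^*(\mathbf v-\rho\mathbf x)$ is independent of $\mathbf a_i^*\mathbf x$, with mean zero and variance $1-|\rho|^2$. It follows that
$$
\mathbb EW_1=|\rho|^2\int_0^\infty we^{-2w}\,dw+(1-|\rho|^2)\int_0^\infty e^{-2w}\,dw=\frac12-\frac{|\rho|^2}4 .
$$
Together with (3), this gives the identity
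$$
\mathbf v^*\mathbf E\mathbf v=2(\bar X-1)-4(\bar W-\mathbb EW_1)+\frac4m\sum_{i=1}^m\big(e^{-y_i^2}-e^{-y_i^2/\lambda^2}\big)X_i .
$$

By (A.1), outside an event of probability at most $6e^{-mt^2/8}$, each of $|\lambda^2-1|$, $|\bar X-1|$ and $|\bar W-\mathbb EW_1|$ is at most $t$. The function $\sigma\mapsto e^{-y_i^2/\sigma}$ is $1$-Lipschitz on $[1/2,\infty)$, since its derivative lies in $[0,1/(e\sigma)]$. Each difference of exponentials in the identity is then at most $t$ in absolute value. Thus, outside that event,
$$
|\lambda^2-1|\le t
\quad\text{and}\quad
|\mathbf v^*\mathbf E\mathbf v|\le2t+4t+4t(1+t)\le12t. \tag{A.2}
$$

**All sparse directions.** For each $S\subseteq[n]$ of size $r\in[2k]$, let $\mathcal N_S$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb C^S\cong\mathbb R^{2r}$. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N_S|\le81^r$.

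Every unit vector of $\mathbb C^S$ is within $1/4$ of a point of $\mathcal N_S$, and moving to that point changes the quadratic form by at most $\|\mathbf E_S\|/2$. Since $\mathbf E$ is Hermitian,
$$
\|\mathbf E_S\|\le2\max_{\mathbf v\in\mathcal N_S}|\mathbf v^*\mathbf E\mathbf v|. \tag{A.3}
$$

Apply (A.2) to every such $S$ and every $\mathbf v\in\mathcal N_S$, with $t=\varepsilon\sqrt r/24$. Here $t\le1/2$ because $\varepsilon\sqrt k\le1$, and $mt^2/8\ge12cr\log n$. There are at most $n^r$ sets of size $r$. As $n\ge2$ and $c\ge1$, the total failure probability is at most
$$
6\sum_{r\ge1}\big(81\,n^{1-12c}\big)^r\le972\,n^{1-12c}\le n^{11-12c}\le n^{-c}.
$$
When no failure occurs, (A.3) gives $\|\mathbf E_S\|\le24t=\varepsilon\sqrt r$. The case $r=1$ of (A.2) gives $|\lambda-1|\le|\lambda^2-1|\le\varepsilon$. ∎

## Appendix B: Proofs of Propositions 1–4

Assume (7). Steps 2 and 4 use the same observation. For $1\le|S|\le k$, the largest eigenvalue $\tau_S$ of $4\mathbf Z_S$ on $\mathbb C^S$ is the maximum of $|\mathbf x^*\mathbf v|^2+\mathbf v^*\mathbf E\mathbf v$ over unit $\mathbf v\in\mathbb C^S$. The first term has maximum $\|\mathbf x_S\|^2$, so
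$$
\big|\tau_S-\|\mathbf x_S\|^2\big|\le\varepsilon\sqrt{|S|}. \tag{B.1}
$$

*Proof of Proposition 1.* Let $R\subseteq S^0$ index the $q$ largest diagonal entries of $\mathbf Z$, and let $T$ index the $q$ entries of $\mathbf x$ of largest modulus. Applied to singletons, (7) says that $4Z_{jj}$ is within $\varepsilon$ of $|x_j|^2$. Therefore
$$
\|\mathbf x_{S^0}\|^2\ge\|\mathbf x_R\|^2\ge\sum_{j\in R}4Z_{jj}-q\varepsilon\ge\sum_{j\in T}4Z_{jj}-q\varepsilon\ge\frac1{s(q)}-2q\varepsilon. \qquad∎
$$

*Proof of Proposition 2.* By (B.1) and (7),
$$
|\mathbf x^*\mathbf e^0|^2=\tau_{S^0}-(\mathbf e^0)^*\mathbf E\mathbf e^0\ge\|\mathbf x_{S^0}\|^2-2\varepsilon\sqrt p. \qquad∎
$$

*Proof of Proposition 3.* Choose $K\supseteq\operatorname{supp}(\mathbf x)$ with $|K|=k$, and put $A=K\setminus S^1$ and $B=S^1\setminus K$. These sets have equal size. Step 3 selected every index of $B$ and no index of $A$, so $\|\mathbf f_A\|\le\|\mathbf f_B\|$.

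We have $4\mathbf f=(\mathbf x^*\mathbf e^0)\mathbf x+\mathbf E\mathbf e^0$, where $\mathbf e^0$ is a unit vector supported on $S^0$. The sets $A\cup S^0$ and $B\cup S^0$ have size at most $2k$, so (7) bounds both $\|(\mathbf E\mathbf e^0)_A\|$ and $\|(\mathbf E\mathbf e^0)_B\|$ by $\varepsilon\sqrt{2k}$. Since $\mathbf x_A=\mathbf x-\mathbf x_{S^1}$ and $\mathbf x_B=\mathbf 0$,
$$
|\mathbf x^*\mathbf e^0|\,\|\mathbf x-\mathbf x_{S^1}\|-\varepsilon\sqrt{2k}\le4\|\mathbf f_A\|\le4\|\mathbf f_B\|\le\varepsilon\sqrt{2k}. \qquad∎
$$

*Proof of Proposition 4.* Write $S=S^1$, $\rho=\mathbf x^*\mathbf u$ and $b=\|\mathbf x-\mathbf x_S\|\le1$. Since $\|\mathbf x_S\|^2=1-b^2$, (B.1) gives $|1-\tau_S|\le b+\varepsilon\sqrt k$. The eigenvalue equation $\tau_S\mathbf u=\rho\mathbf x_S+\mathbf E_S\mathbf u$ rearranges to
$$
\mathbf u-\rho\mathbf x=(1-\tau_S)\mathbf u+\mathbf E_S\mathbf u-\rho(\mathbf x-\mathbf x_S).
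$$
Taking norms gives $\sqrt{1-|\rho|^2}\le2(b+\varepsilon\sqrt k)$. Moreover, $\operatorname{dist}(\mathbf u,\mathbf x)^2=2-2|\rho|\le2(1-|\rho|^2)$. Hence
$$
\operatorname{dist}(\mathbf z,\mathbf x)\le|\lambda-1|+\operatorname{dist}(\mathbf u,\mathbf x)\le\varepsilon+2\sqrt2\,(b+\varepsilon\sqrt k)\le3b+4\varepsilon\sqrt k. \qquad∎
$$

**Remark 3.** Under (4) or (6), the bounds in Section V and (B.1) show that $\tau_{S^0}$ and $\tau_{S^1}$ are positive. The leading eigenvectors are therefore the same whether $\mathbf Z_S$ acts on $\mathbb C^S$ or, as in [1], on all of $\mathbb C^n$.
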